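# Sharp scale thresholds for principal geodesic analysis on spheres

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lazar and Lin improved the tangent space approximation of principal geodesic analysis (PGA) by expanding its directions in the scale of the data. This paper shows how far such improvements can go on unit spheres of unrestricted dimension. Let the data lie within distance $R<\pi/2$ of their mean, and let the ratio of the second to the first tangent covariance eigenvalue be at most $\theta$. If $\theta<\sin(2R)/(2R)$, the first PGA direction is unique up to sign, analytic in the scale, and computable to any precision in polynomial time. Above this threshold, unless P = NP, every polynomial-time method has a worst-case angular error at least as large as an explicit positive angle. That angle is optimal in an explicit interval above the threshold, which is nonempty for $R\le 1.2$. There is a second sharp threshold at $\theta=R\cot R$. Below it the tangent space approximation has a dimension-free correlation with the exact direction. Above it no polynomial-time method does, unless P = NP.

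## 1. Introduction

Principal component analysis (PCA) fits linear subspaces to data by solving one eigenvalue problem. *Principal geodesic analysis* (PGA), due to Fletcher et al. [3], fits exponentiated subspaces through the intrinsic mean of data on a manifold. It is usually approximated by PCA in the tangent space. Iterative methods for versions of the exact problem were given in [2, 6, 13]. These solve nonconvex problems, and the lack of guarantees for them is discussed in [14]. In [11, 14] an eigenvalue problem is recovered on spheres by changing the loss to the squared sine of the distance.

The accuracy of the tangent space approximation was examined experimentally in [12] and asymptotically by Lazar and Lin [8]. Suppose the tangent covariance has distinct eigenvalues $\beta_1>\beta_2>\cdots$ with eigenvectors $u_1,u_2,\dots$, and scale the Riemannian logs of the data by $\epsilon$. In [8] the PGA directions are expanded as
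$$v_k(\epsilon)=u_k+v_{k,2}\,\epsilon^2+O(\epsilon^4),\tag{1}$$
where $v_{k,2}$ has a closed form with eigenvalue gaps in its denominators. One might hope that further terms, or some other closed form, would give accurate directions at any moderate scale.

For illustration, suppose the data lie on a sphere within $45^\circ$ of their mean. We will see that $v_1$ can be found by a short sequence of weighted PCAs whenever $\beta_2/\beta_1<2/\pi$. If a slightly larger ratio is allowed, it is NP-hard to locate $v_1$ to within a certain positive angle. If a ratio above $\pi/4$ is allowed, it is NP-hard even to locate $v_1$ to within $89^\circ$.

In general, consider data on a unit sphere within distance $R<\pi/2$ of their mean, with $\beta_2\le\theta\beta_1$. Set
$$\theta_1=\frac{\sin 2R}{2R},\qquad \theta_2=R\cot R,\qquad \theta_3=\frac{4\theta_2-1}{3}.$$
For $\theta_1\le\theta<1$ define $\alpha^*=\alpha^*(R,\theta)\in[0,\pi/2)$ by
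$$\sin\alpha^*=\frac{\sin\phi}{\sin R},\qquad\text{where }\ \frac{\sin 2\phi}{2\phi}=\frac{\theta_1}{\theta},\quad 0\le\phi<R.\tag{2}$$
Let $A(R,\theta)$ be the infimum of the angular errors for $v_1$ that polynomial-time algorithms can guarantee in all dimensions. Assuming P ≠ NP, we prove the following.

| Range of $\theta$ | Best guaranteed error |
|---|---|
| $\theta<\theta_1$ | $A=0$ |
| $\theta>\theta_1$ | $A\ge\alpha^*>0$ |
| $\theta_1\le\theta<\theta_3$ | $A=\alpha^*$ |
| $\theta<\theta_2$ | $A<\pi/2$, by tangent space PCA |
| $\theta>\theta_2$ | $A=\pi/2$ |

The upper bounds are unconditional. The lower bounds hold for data with distinct eigenvalues, as assumed in [8]. To our knowledge, neither threshold has been identified before.

Several of the tools are borrowed. Relaxing a projection matrix to a convex set is standard in subspace fitting, as in [9]. The consequences of an eigenvalue gap in the gradient of such a relaxation are due to Garber [4]. Encoding NP witnesses so that they are hard to approximate follows Kumar and Sivakumar [7], and the pruning of a list of partial witnesses is in the style of [10].

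*1.1. Outline*

Section 2 sets notation and writes the PGA objective as a concave function of a matrix. Section 3 treats data below the first threshold. Section 4 proves the lower bounds, and Section 5 gives the approximations that match them. Section 6 relates the results to (1) and states what remains open.

## 2. Notations and Definitions

Fix $0<R<\pi/2$ and $0<\theta<1$. Let $S^n$ be the unit sphere, $n\geq 2$, let $\mu\in S^n$, and identify $\mathrm T_\mu S^n$ with $\mathbb R^n$. The eigenvalues of a symmetric matrix are denoted $\lambda_1\ge\lambda_2\ge\cdots$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Angles are always angles between lines, so they lie in $[0,\pi/2]$.

**Definition 1.** A *data set of radius at most $R$* is a finite list of points $p_i=\mathrm{Exp}_\mu(q_i)$ with $\sum q_i=0$ and $\|q_i\|\le R$. Points at $\mu$ play no role, so we write $q_i=r_iy_i$ with $r_i>0$ and $\|y_i\|=1$. The matrix $\Sigma=\sum q_iq_i^\top$ has eigenvalues $\beta_1\ge\dots\ge\beta_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. The class $\mathcal D(R,\theta)$ consists of all such data sets, in all dimensions, with $\beta_2\le\theta\beta_1$.

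For data in a ball of radius less than $\pi/2$, the intrinsic mean is unique and is the only critical point of the sum of squared distances in that ball [1, Theorem 2.1]. Thus $\mu$ is the intrinsic mean.

**Definition 2.** As in [8], a *$k$th PGA direction* $v_k$ minimizes
$$\sum_i \mathrm d\big(p_i,\ \mathrm{Exp}_\mu\,\mathrm{span}\{v_1,\dots,v_{k-1},v\}\big)^2$$
over unit vectors $v$ orthogonal to $v_1,\dots,v_{k-1}$.

**Definition 3.** An algorithm *has error at most $\alpha$* if, given rational vectors $q_i$ of a data set in $\mathcal D(R,\theta)$, it returns a nonzero rational vector within angle $\alpha$ of some first PGA direction. $A(R,\theta)$ is the infimum of such $\alpha$ over deterministic polynomial-time algorithms. Here $R$ and $\theta$ are constants, and $n$ is part of the input.

We use the classical series
$$\Phi(s)=\arcsin^2\sqrt s=\sum_{k\ge1}\frac{(4s)^k}{2k^2\binom{2k}{k}}=s+\frac{s^2}{3}+\cdots,\qquad |s|<1,$$
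whose coefficients are all positive. For $0\le x\le1$ put
$$g(r,x)=r^2-\Phi\big((1-x)\sin^2r\big),\qquad w(r,x)=\frac{\partial_xg(r,x)}{r^2}=\frac{\sin^2r}{r^2}\,\Phi'\big((1-x)\sin^2r\big).$$

**Definition 4.** For a symmetric matrix $0\preceq P\preceq I$, the *explained variance* and its gradient are
$$F(P)=\sum_i g(r_i,y_i^\top Py_i),\qquad M(P)=\sum_i w(r_i,y_i^\top Py_i)\,q_iq_i^\top .$$

If $P$ is the orthogonal projection onto $V$, the distance $d_i$ from $p_i$ to the great subsphere $\mathrm{Exp}_\mu V$ satisfies $\sin^2d_i=(1-y_i^\top Py_i)\sin^2r_i$. Hence $\sum d_i^2=\sum r_i^2-F(P)$, and PGA maximizes $F$.

Set
$$a=\frac{\sin^2R}{R^2},\qquad b=\frac{\tan R}{R},$$
so that $\theta_1=a/b$ and $\theta_2=1/b$. As $\Phi'(\sin^2\phi)=2\phi/\sin2\phi$, definition (2) is equivalent to
$$w(R,\cos^2\alpha^*)=b\theta.\tag{3}$$

**Lemma 1.** Let $0<r\le R$.

(i) $w(r,\cdot)$ is convex, decreases strictly from $\tan r/r$ to $\sin^2r/r^2$, and has integral $1$ over $[0,1]$. Also $\partial_x^2g\le-\frac23\sin^4r$, and
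$$r^2x\le g(r,x)\le \tfrac12 r^2x\{b+w(r,x)\}\le b\,r^2x.\tag{4}$$

(ii) $F$ is concave, $a\Sigma\preceq M(P)\preceq b\Sigma$, and $M(P')\preceq M(P)$ whenever $P\preceq P'$.

(iii) For $x\ge1/2$, $w(r,x)$ is nonincreasing in $r$.

PROOF. The first claims of (i) follow from the series for $\Phi$, together with $g(r,0)=0$ and $g(r,1)=r^2$. In particular $a\le w\le b$. The first inequality in (4) is concavity of $g$, and the second is the trapezoid bound for the integral of the convex function $w$. Part (ii) follows term by term.

For (iii), put $s=\sin^2r$, so that $w=s\Phi'((1-x)s)/\Phi(s)$. This is the mean of $k(1-x)^{k-1}$ when $k$ has probability proportional to the $k$th term of $\Phi(s)$. Its derivative in $\log s$ is the covariance of $k$ with $k(1-x)^{k-1}$. The latter sequence is nonincreasing for $x\ge1/2$, so the covariance is at most zero. ∎

For a subspace $E$, let $\mathcal S(E)$ be the set of positive semidefinite matrices of trace one with range in $E$. Suppose a symmetric operator $M$ on $E$ has top unit eigenvector $z$ and $\lambda_1-\lambda_2\ge\gamma>0$. Expanding in an eigenbasis and using $\|X\|\le 1$ gives, as in [4, Lemma 4],
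$$\mathrm{tr}\,M(zz^\top-X)\ \ge\ \gamma(1-z^\top Xz)\ \ge\ \tfrac\gamma2\|X-zz^\top\|^2\qquad\text{for }X\in\mathcal S(E).\tag{5}$$

## 3. PGA directions below the first threshold

The first threshold applies to the later PGA directions as well, with no loss in the constant. Let $P_j=\sum_{l\le j}v_lv_l^\top$ and let $E_j$ be the kernel of $P_{j-1}$. For $X\in\mathcal S(E_j)$, let $M_j(X)$ be the compression of $M(P_{j-1}+X)$ to $E_j$.

**Proposition 1.** Let $\theta<\theta_1$ and $k<n$. Suppose a data set of radius at most $R$ has $\beta_k>0$ and $\beta_{j+1}\le\theta\beta_j$ for all $j\le k$. Then the following hold for each $j\le k$.

(i) $v_j$ is unique up to sign.

(ii) The direction $v_j(\epsilon)$ of the data $\mathrm{Exp}_\mu(\epsilon q_i)$ can be chosen real analytic on $[0,1]$, with $v_j(0)=u_j$.

(iii) Given $v_1,\dots,v_{j-1}$ and any $X_0\in\mathcal S(E_j)$, let $z_t$ be the top unit eigenvector of $M_j(X_t)$ and set $X_{t+1}=(1-\eta)X_t+\eta z_tz_t^\top$. For some $\eta\in(0,1)$ depending only on $R$ and $\theta$,
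$$\|X_t-v_jv_j^\top\|^2\le\frac{2b}{a-b\theta}\,(1-\eta/2)^t.$$

PROOF. (i) Let $B_j$ be the compression of $M(P_{j-1})$ to $E_j$. Along with (i) we prove by induction that
$$\lambda_l(B_j)\le b\beta_{j+l-1}\qquad\text{for }1\le l\le n-j+1.\tag{6}$$
For $j=1$ this follows from $M(0)\preceq b\Sigma$. Assume it holds for $j$, and let $X\in\mathcal S(E_j)$. By Lemma 1(ii), $M_j(X)\preceq B_j$, so $\lambda_2(M_j(X))\le b\beta_{j+1}$. The space $E_j$ contains a nonzero vector of $\mathrm{span}\{u_1,\dots,u_j\}$, so $\lambda_1(M_j(X))\ge a\beta_j$. Thus every $M_j(X)$ has a gap of at least
$$\gamma=(a-b\theta)\beta_j>0.$$

Let $X^*$ maximize $F_j(X)=F(P_{j-1}+X)$ on $\mathcal S(E_j)$, and let $z$ be the top eigenvector of $M_j(X^*)$. Optimality gives $\mathrm{tr}\,M_j(X^*)(zz^\top-X^*)\le0$, so $X^*=zz^\top$ by (5). Concavity and (5) then give
$$F_j(zz^\top)-F_j(X)\ge\gamma(1-z^\top Xz)\ge\tfrac\gamma2\|X-zz^\top\|^2.\tag{7}$$
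Hence $v_j=\pm z$.

Now $B_{j+1}$ is the compression of $M_j(zz^\top)$ to the orthogonal complement of its own top eigenvector. Therefore
$$\lambda_l(B_{j+1})=\lambda_{l+1}(M_j(zz^\top))\le\lambda_{l+1}(B_j),$$
which completes the induction.

(ii) The explained variance of the scaled data, divided by $\epsilon^2$, is jointly analytic in $(\epsilon,P)$ and equals $\mathrm{tr}\,\Sigma P$ at $\epsilon=0$. It satisfies Lemma 1(ii) for every $\epsilon\in[0,1]$, so the proof of (i) applies to it. By induction $E_j(\epsilon)$ is analytic. The maximizing line is unique, hence continuous in $\epsilon$, and by (7) it is a nondegenerate maximum on the unit sphere of $E_j(\epsilon)$. The analytic implicit function theorem gives the claim.

(iii) We follow the analysis of the Frank–Wolfe method in [4], with the advantage that the gap holds at every point. By (6) and Lemma 1(ii), the compression of $\Sigma$ to $E_j$ is at most $(b/a)\beta_jI$. For symmetric $\Delta$ with range in $E_j$, the second derivative of $F_j$ along $\Delta$ therefore has absolute value at most
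$$\Phi''(\sin^2R)\sum_i\|\Delta q_i\|^2\le\Lambda\beta_j\|\Delta\|^2,\qquad \Lambda=\frac ba\,\Phi''(\sin^2R).$$
Take $\eta=(a-b\theta)/(2\Lambda)$, which is less than $3/4$. Put $\Delta=z_tz_t^\top-X_t$, $\Gamma=\mathrm{tr}\,M_j(X_t)\Delta$ and $h_t=F_j(X^*)-F_j(X_t)$. Concavity gives $h_t\le\Gamma\le b\beta_j$, and (5) gives $\|\Delta\|^2\le2\Gamma/\gamma$. Thus
$$h_t-h_{t+1}\ge\eta\Gamma-\tfrac12\Lambda\beta_j\eta^2\|\Delta\|^2\ge\tfrac12\eta\Gamma\ge\tfrac12\eta h_t.$$
So $h_t\le b\beta_j(1-\eta/2)^t$, and (7) finishes the proof. ∎

**Remark 3.1.** The threshold for uniqueness is already sharp on $S^2$. Take $L$ copies of each of $\pm\epsilon e_1$ and $J$ copies of each of $\pm\epsilon e_2$, with $0<J<L$ and $\epsilon<\pi/2$. With $x=\langle v,e_1\rangle^2$,
$$F(vv^\top)=2L\,g(\epsilon,x)+2J\,g(\epsilon,1-x).$$
This is strictly concave in $x$ and increasing at $x=1/2$. Its derivative at $x=1$ is nonnegative exactly when $J/L\le\sin(2\epsilon)/(2\epsilon)$. Up to that scale $v_1(\epsilon)=u_1$, so the corrections of every order in (1) vanish. Beyond it there are two optimal geodesics, and neither is tangent to $u_1$. The whole Taylor series of $v_1(\epsilon)$ thus gives no sign of the threshold.

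## 4. Lower bounds above the first threshold

In Remark 3.1 the direction $u_1$ becomes unstable and can tilt in two ways. In high dimension we can arrange that the best ways to tilt encode the solutions of a hard problem.

**Proposition 2.** Suppose that either

(a) $\theta>\theta_1$ and $\alpha<\alpha^*(R,\theta)$, or

(b) $\theta>\theta_2$ and $\alpha<\pi/2$.

If a polynomial-time algorithm has error at most $\alpha$ on the data sets of $\mathcal D(R,\theta)$ whose eigenvalues are all distinct, then P = NP.

*4.1. Sign vectors in a subspace*

Call an integer matrix $C$ with $m$ columns *admissible* if each row has $\ell_1$ norm at most $6$ and $\ker C$ contains a vector of $\{\pm1\}^m$.

**Lemma 2.** Fix $\delta>0$. Suppose a polynomial-time algorithm, given any admissible $C$ with $m$ sufficiently large, returns $z\in\mathbb Q^m$ such that $\|z\|\le1$ and $|\langle z,\sigma\rangle|\ge\delta\sqrt m$ for some $\sigma\in\ker C\cap\{\pm1\}^m$. Then P = NP.

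PROOF. We may take $\delta$ rational. Let $K\ge8/\delta^2$ be a power of two, and let $H_1,\dots,H_K$ be the rows of a Hadamard matrix of order $K$. Suppose we are given a Boolean formula and partial assignments $\pi_1,\dots,\pi_K$. Call $j$ *good* if $\pi_j$ extends to a satisfying assignment. Assuming some index is good, we show how to select at most $K/2$ indices that include a good one.

Build a circuit of NAND gates whose inputs are an index $j$ and an assignment. It outputs $H_j$, and it accepts when the assignment extends $\pi_j$ and satisfies the formula. Introduce a reference variable $\sigma_0$, a variable for each wire, and a spare variable for each gate. For a gate with inputs $U,V$, output $O$ and spare variable $S$, impose
$$U+V+2O-S=\sigma_0.$$
Let $\sigma_0=1$, and let $+1$ mean true. Checking the cases $U+V=2,0,-2$ shows that this equation has a solution $S\in\{\pm1\}$ exactly when $O$ is the NAND of $U$ and $V$. Require also that the accepting wire equal $\sigma_0$.

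Let $m_0$ be the number of variables so far. Add $T\ge4m_0/\delta^2$ copies of each of the $K$ wires carrying $H_j$, tied to them by equalities, with $T$ large enough for the algorithm to apply. This gives an admissible $C$ with $m=m_0+KT$. Up to sign, each sign vector in $\ker C$ ends in $H_j\otimes\mathbf 1_T$ for a good $j$.

The vectors $h_j=(0,H_j\otimes\mathbf 1_T)/\sqrt{KT}$ are orthonormal. For some good $j$ the output $z$ satisfies
$$|\langle z,h_j\rangle|\ge\delta-\sqrt{m_0/m}\ge\delta/2.$$
By Bessel's inequality at most $4/\delta^2\le K/2$ indices have $|\langle z,h_j\rangle|\ge\delta/2$. We select those.

To decide satisfiability, keep a list of at most $K/2$ assignments to an initial segment of the variables. Extend each in both ways by one variable, pad the list to length $K$ by repetition, and select again. If the formula is satisfiable, the final list contains a satisfying assignment. We accept exactly when it does. We reject if the list becomes empty, or if a call exceeds its time bound or returns an invalid output. ∎

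*4.2. Data whose PGA direction contains a sign vector*

Fix $0<\rho\le r<R$ and integers $J\ge8$, $L\ge1$ such that
$$\theta'=\frac{Jr^2}{2L\rho^2}<\theta.$$
Implied constants below depend only on these parameters.

Let $C$ be admissible, let $W=\ker C$, and let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $W$. Take a tangent space of dimension $n=1+m+mJ$ with orthonormal basis $u$, $e_i$, $f_{ij}$, for $i\le m$ and $j\le J$. The data consist of two groups:

1. $L$ copies of each of $\pm\rho u$;
2. for each $i$ and $j$, the four vectors $\pm\frac r2\Pi e_i\pm\ell_if_{ij}$, where $\ell_i>0$ makes their length $r$.

These vectors sum to zero, and
$$\Sigma=2L\rho^2uu^\top+Jr^2\Pi+4\sum_{i,j}\ell_i^2f_{ij}f_{ij}^\top.\tag{8}$$
Since $4\ell_i^2\le Jr^2/2$, we have $\beta_2/\beta_1=\theta'$.

Define
$$\psi_m(x)=2L\,g(\rho,x)+4mJ\,g\Big(r,\frac{1-x}{4m}\Big),$$
and let $x_m$ be its maximizer on $[0,1]$. By Lemma 1(i), $\psi_m''$ is bounded above by a negative constant independent of $m$. Moreover $\psi_m'$ converges uniformly to the strictly decreasing function
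$$2L\rho^2\Big\{w(\rho,x)-\theta'\,\frac{\tan r}{r}\Big\}.\tag{9}$$
We assume that (9) is negative at $x=1$. Then $x_m\to x_\infty<1$, where $x_\infty$ is the zero of (9) in $[0,1)$, or $0$ if there is none.

**Lemma 3.** Let $m$ be large, and let $v$ be a unit vector for which $F(vv^\top)$ is within $m^{-4}$ of its maximum over unit vectors. Then for some $\sigma\in W\cap\{\pm1\}^m$,
$$v=\pm\sqrt{x_\infty}\,u+\sqrt{1-x_\infty}\,\frac{\sigma}{\sqrt m}+o(1),$$
where the error tends to zero in norm as $m\to\infty$, uniformly in $C$ and $v$.

PROOF. Write any unit vector as $v=\pm\sqrt x\,u+v_W+v'$, with $v_W\in W$ and $v'$ orthogonal to $u$ and $W$. For the $4mJ$ vectors $q_l$ of the second group let $s_l=\langle q_l,v\rangle^2/r^2$, and let $\bar s$ be their mean. By (8),
$$\frac{1-x-\|v'\|^2}{4m}\le\bar s\le\frac{1-x-\|v'\|^2/2}{4m}.\tag{10}$$
Expand $g(r,\cdot)$ about $\bar s$, using $\partial_x^2g\le-\frac23\sin^4r$. Then apply (10) with $\partial_xg\ge\sin^2r$. This gives
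$$F(vv^\top)\le\psi_m(x)-\frac{J\sin^2r}{2}\|v'\|^2-\frac{\sin^4r}{3}\sum_l(s_l-\bar s)^2.$$
The uniform concavity of $\psi_m$ now yields a constant $c_0>0$ with
$$F(vv^\top)\le\psi_m(x_m)-c_0\Big\{(x-x_m)^2+\|v'\|^2+\sum_l(s_l-\bar s)^2\Big\}.\tag{11}$$
If $\sigma$ is a sign vector in $W$, the unit vector $\sqrt{x_m}\,u+\sqrt{(1-x_m)/m}\,\sigma$ has every $s_l$ equal to $(1-x_m)/(4m)$. It attains $\psi_m(x_m)$, which is therefore the maximum.

For the $v$ of the lemma, (11) shows that $x-x_m$, $\|v'\|$ and every $s_l-\bar s$ are $O(m^{-2})$. If $q_l$ has first index $i$, then $s_l=\frac14\langle v_W,e_i\rangle^2+O(\|v'\|)$. With (10) we obtain
$$\langle v_W,e_i\rangle^2=\frac{1-x_m}{m}+O(m^{-2})\qquad\text{for all }i.$$
Hence $\tilde\sigma=\sqrt{m/(1-x_m)}\,v_W\in W$ is within $O(1/m)$ of a sign vector $\sigma$ in each coordinate. The entries of $C\sigma=C(\sigma-\tilde\sigma)$ are integers of size $O(1/m)$. They vanish for large $m$, so $\sigma\in W$, and the stated form of $v$ follows. ∎

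*4.3. Proof of Proposition 2*

We first choose the parameters so that $\sqrt{x_\infty}<\cos\alpha$.

In case (a), take $r<R$ and a rational $\theta'<\theta$ so close to $R$ and $\theta$ that $\theta'>\sin(2r)/(2r)$ and $\alpha^*(r,\theta')>\alpha$. Set $\rho=r$ and $J/(2L)=\theta'$. By (3) and (9), $x_\infty=\cos^2\alpha^*(r,\theta')$.

In case (b), take $r<R$ and a rational $\theta'<\theta$ with $\theta'\tan r/r>1$. Set $\rho=r/h$, where the integer $h$ is so large that $\tan\rho/\rho<\theta'\tan r/r$, and set $Jh^2/(2L)=\theta'$. Then (9) is negative on $[0,1]$, so $x_\infty=0$.

Next we make the data rational and the eigenvalues distinct. Replace each pair $\pm q$ by a rational pair $\pm\tilde q$ with $\|\tilde q-q\|\le m^{-6}$, and call the resulting covariance $\tilde\Sigma$. For $l=1,\dots,n$, add two points at $\pm l\xi$ on the $l$th coordinate axis. The covariance becomes
$$\tilde\Sigma+2\xi^2\,\mathrm{diag}(1,4,\dots,n^2).$$
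The discriminant of its characteristic polynomial is a nonzero polynomial in $\xi^2$ of degree $n(n-1)$. Thus one of the values $\xi=k/(m^6n^3)$, $k=1,\dots,n^2$, gives distinct eigenvalues, and exact arithmetic finds it in polynomial time.

There are $O(m)$ points, so these changes move the covariance by $O(m^{-5})$. For large $m$ the new data set lies in $\mathcal D(R,\theta)$. The squared distance from $\mathrm{Exp}_\mu(q)$ to a great circle is $\pi$-Lipschitz in $q$, so the objective of Definition 2 also changes by $O(m^{-5})$, uniformly in $v$. Every first PGA direction of the new data therefore satisfies Lemma 3.

Run the assumed algorithm on the new data, and let $\hat z$ be the unit vector along its output. For some sign vector $\sigma\in W$,
$$\cos\alpha\le\sqrt{x_\infty}+\frac{|\langle\hat z,\sigma\rangle|}{\sqrt m}+o(1).$$
Rescale the output rationally to have norm in $[1/2,1]$, and keep its $\mathbb R^m$ component. For large $m$ this meets the hypothesis of Lemma 2 with $\delta=(\cos\alpha-\sqrt{x_\infty})/4$. Hence P = NP. ∎

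**Remark 4.1.** The weights $w$ explain both thresholds. A point at distance $R$ has weight $b>1$ when it is orthogonal to $v$, and weight $a<1$ when it is aligned with $v$. Such points can tilt $v$ away from $u_1$ once $b\beta_2>a\beta_1$. A point near $\mu$ has weight close to $1$ in every position. If such points carry the leading eigenvalue, $v$ can abandon $u_1$ entirely once $b\beta_2>\beta_1$.

## 5. Approximations that match the lower bounds

Throughout this section the data lie in $\mathcal D(R,\theta)$, $u=u_1$, and $v$ denotes a first PGA direction. With $c=\langle u,v\rangle^2$, the gap assumption and (4) give
$$v^\top\Sigma v\le\beta_1\{\theta+(1-\theta)c\},\qquad F(vv^\top)\ge F(uu^\top)\ge\beta_1.\tag{12}$$

*5.1. Tangent space PCA and the second threshold*

**Proposition 3.** If $\theta<\theta_2$, then every first PGA direction satisfies
$$\langle u_1,v\rangle^2\ge\frac{\theta_2-\theta}{1-\theta}.$$

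PROOF. By (4), $F(vv^\top)\le b\,v^\top\Sigma v$. With (12) this gives $\theta_2\le\theta+(1-\theta)c$. ∎

*5.2. The optimal angle*

**Proposition 4.**

(i) If $\theta<\theta_1$, then $v_1$ can be computed to within angle $2^{-p}$ in time polynomial in $p$ and the input size.

(ii) If $\theta_1\le\theta<\theta_3$, then for each fixed $\delta>0$ a polynomial-time algorithm returns a vector within angle $\alpha^*+\delta$ of every first PGA direction.

The interval in (ii) is nonempty exactly when $3a+b<4$. This holds for $R\le1.2$. Indeed $3a\le3-R^2+\frac2{15}R^4$, and the positive series for $\tan R/R$ gives $b\le1+0.8R^2$ in that range.

Let $X^*$ maximize $F$ on $\mathcal S=\mathcal S(\mathbb R^n)$. Optimality and Lemma 1(i) give
$$F(X^*)-F(X)\ge\frac13\sum_i\sin^4r_i\,\{y_i^\top(X-X^*)y_i\}^2\qquad\text{for }X\in\mathcal S.\tag{13}$$
In particular $M^*=M(X^*)$ does not depend on the choice of $X^*$. The algorithm returns the top eigenvector of $M^*$ when its top eigenvalue is large. The next two lemmas handle the remaining case.

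**Lemma 4.** Let $\theta\le\theta_3$. Every first PGA direction $v$ satisfies either $M(vv^\top)=M^*$ or $u^\top M(vv^\top)u\le b\theta\beta_1$.

PROOF. Write $M=M(vv^\top)$. Since $v$ is a critical point on the unit sphere, $Mv=\lambda v$ for some $\lambda$. By Lemma 1(ii), $\lambda_2(M)\le b\theta\beta_1$.

If $\lambda>b\theta\beta_1$, then $v$ is the top eigenvector of $M$. By concavity $vv^\top$ maximizes $F$ on $\mathcal S$, and so $M=M^*$.

Suppose instead that $\lambda\le b\theta\beta_1$. The middle inequality of (4) gives $2F(vv^\top)\le b\,v^\top\Sigma v+\lambda$. With (12) we get $2\le2b\theta+b(1-\theta)c$, and so
$$c\ge\frac{2(\theta_2-\theta)}{1-\theta}\ge\frac12.$$
The last step is the condition $\theta\le\theta_3$.

After a change of sign, write $v=\sqrt c\,u+\sqrt{1-c}\,e$ with $e$ a unit vector orthogonal to $u$. Pairing $Mv=\lambda v$ with $\sqrt c\,u-\sqrt{1-c}\,e$ gives
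$$c\,u^\top Mu=(1-c)\,e^\top Me+(2c-1)\lambda.$$
Both coefficients on the right are nonnegative, and they sum to $c$. Both $e^\top Me$ and $\lambda$ are at most $b\theta\beta_1$, so $u^\top Mu$ is too. ∎

For $x'\in(1/2,1)$ define the weighted fourth-moment matrix
$$Z=\frac{\sum_i\kappa_i\langle q_i,u\rangle^2\,y_iy_i^\top}{\sum_i\kappa_i\langle q_i,u\rangle^2},\qquad\kappa_i=-\partial_xw(r_i,x')>0.$$

**Lemma 5.** If $u^\top M(vv^\top)u\le w(R,x')\beta_1$, then $\lambda_1(Z)-\lambda_2(Z)\ge2x'-1$, and the top unit eigenvector $z$ of $Z$ satisfies $\langle z,v\rangle^2\ge x'$.

PROOF. Let $x_i=\langle y_i,v\rangle^2$. Convexity of $w(r_i,\cdot)$ and Lemma 1(iii) give
$$w(r_i,x_i)\ge w(R,x')-\kappa_i(x_i-x').$$
Multiply by $\langle q_i,u\rangle^2$ and sum. The hypothesis then yields $\sum_i\kappa_i\langle q_i,u\rangle^2(x_i-x')\ge0$, that is, $v^\top Zv\ge x'$.

Since $Z\in\mathcal S$, its top eigenvalue $\zeta$ lies in $[x',1]$ and its other eigenvalues are at most $1-\zeta$. This proves the gap. With $s=\langle z,v\rangle^2$ it also gives $x'\le\zeta s+(1-\zeta)(1-s)$, or equivalently
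$$0<2x'-1\le(2\zeta-1)(2s-1).$$
As $0<2\zeta-1\le1$, we conclude that $s\ge x'$. ∎

PROOF OF PROPOSITION 4. We use the ellipsoid method in the following form [5, Theorem 4.3.13]. Suppose a convex body has a polynomial-time membership test and known inscribed and circumscribed balls. Then a concave function that can be evaluated to any precision in polynomial time can be maximized over it, with error $2^{-p}$ in value and feasibility, in time polynomial in $p$ and the input size.

This applies to $\mathcal S$ inside the hyperplane of trace one, once each $g(r_i,\cdot)$ is extended linearly outside $[0,1]$. Mixing the output slightly with $I/n$ makes it feasible. Each $\log(1/r_i)$ is polynomially bounded in the input size. Hence, by (13), $M^*$ can be computed to $p$ bits in polynomial time.

If $\lambda_1(M^*)>b\theta\beta_1$, then the top eigenvalue of $M^*$ is simple. As in Proposition 1, (5) shows that $X^*$ has rank one and that the top eigenvector of $M^*$ is the unique first PGA direction. When $\theta<\theta_1$ this always happens, with a gap of at least $(a-b\theta)\beta_1$. This proves (i).

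For (ii), we have $3a+b<4$. The trapezoid bound on the two halves of $[0,1]$ gives $4\le a+b+2w(R,1/2)$. Therefore
$$w(R,1/2)\ge\frac{4-a-b}{2}>\frac{4-b}{3}=b\theta_3>b\theta,$$
and $\cos^2\alpha^*>1/2$ by (3). Fix a rational $x'\in(1/2,\cos^2\alpha^*)$ with $\arccos\sqrt{x'}<\alpha^*+\delta/2$. Put $\tau=b\theta$ and $\tau'=w(R,x')$, so that $\tau<\tau'$.

Compute $\lambda_1(M^*)/\beta_1$ accurately enough to certify one of the following two overlapping cases.

1. $\lambda_1(M^*)/\beta_1\ge\tau+(\tau'-\tau)/4$. Return the top eigenvector of $M^*$, which is the first PGA direction.
2. $\lambda_1(M^*)/\beta_1\le\tau'$. Return the top eigenvector of $Z$. By Lemma 4, every first PGA direction has $u^\top M(vv^\top)u\le\tau'\beta_1$. By Lemma 5, each is within $\alpha^*+\delta/2$ of this eigenvector.

The eigenvectors of $\Sigma$, $M^*$ and $Z$ used here have relative gaps bounded below by constants. The denominator of $Z$ is at least $\beta_1\min_i\kappa_i$, whose logarithm is polynomially bounded. So polynomially many bits suffice to compute the returned vector to within $\delta/2$. ∎

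Propositions 2, 3 and 4 together give the table of Section 1.

## 6. Discussion and conclusions

The results take a simple form at the small scales for which (1) was designed. Write the relative gap as $1-\theta=\gamma R^2$, and let $R\to0$. Then
$$1-\theta_1\sim\tfrac23R^2,\qquad 1-\theta_3\sim\tfrac49R^2,\qquad 1-\theta_2\sim\tfrac13R^2,$$
and $w(R,x)=1+\frac13(1-2x)R^2+O(R^4)$. For $\gamma>2/3$ the exact direction can be computed efficiently. For $4/9<\gamma<2/3$, assuming P ≠ NP, the best possible error tends to
$$\arccos\sqrt{3\gamma/2}.$$
For $\gamma<1/3$, under the same assumption, no efficient method can guarantee any fixed angle below a right angle.

The quotient of squared scale by relative gap that appears in the correction of [8] is therefore inherent in the problem. The lower bounds apply to that correction and to every refinement of it that can be evaluated in polynomial time. Such refinements can improve accuracy. By Propositions 2(b) and 3, however, they cannot move the threshold for a guaranteed correlation with the exact direction beyond the one that tangent space PCA already attains.

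These are worst-case statements in growing dimension, so they are consistent with the improvements observed in [8] for simulated data. They concern the direction itself and do not rule out good approximations of the objective value.

The exact value of $A(R,\theta)$ is not determined here for $\max(\theta_1,\theta_3)\le\theta\le\theta_2$. Inside this interval we have only the lower bound $\alpha^*$ and the upper bound of Proposition 3. The corresponding thresholds for the positive definite matrices and the special orthogonal groups, the other spaces treated in [8], are also left open.
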